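# Sharp Rates for Strongly Convex Optimization by Asynchronous Broadcast on Known Networks of Large Rumor Diameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the asynchronous broadcast model, each edge node wakes on its own Poisson clock and sends one vector to all of its neighbors. This paper determines how fast a smooth, strongly convex problem can be solved in this model when the network is known, undirected and reliable, and local computation is free. Let D be the largest expected time for a single rumor to travel between two of the n nodes. For condition number κ ≥ 2, put q = (√κ − 1)/(√κ + 1). For every η > 0, we give a protocol that asymptotically reduces the error by the factor q in expected time (1 + η)D + O_η(log³ n), with no shared clock. For the worst distribution of data over the nodes, every linear-span method needs time D per factor q, even with unlimited messages. The optimal rate, including its leading constant, is therefore identified on every such network with D ≫ log³ n. The main tool is a protocol that delivers an exact sum to any node in (1 + η) times the expected travel time of the slowest rumor to that node, plus O(η⁻³ log³ n).**

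***Index Terms*—Edge computing, decentralized optimization, broadcast gossip, first-passage percolation, lower bounds.**

## I. Introduction

Edge computing keeps the data of an Internet of Things (IoT) network close to the devices that produce it. Each edge node serves a group of devices, and the edge nodes cooperate to fit one global model. A wireless transmission reaches all neighbors at once, while common rounds and two-way exchanges are costly to arrange. This motivates the asynchronous broadcast model, in which a node transmits whenever its own random clock ticks.

Zhao, Li and Valero [1] built a hybrid analytics protocol on this model. They added neighbors' gradients and momentum to the local update, reasoning that more local work should save broadcasts. Their work raises a basic question: if the nodes may do any amount of local work, how many broadcasts are still needed?

The synchronous answer is governed by the hop diameter, and it does not carry over. When k nodes hear a packet, one of them transmits after time about 1/k. A rumor can therefore cross many hops while each clock ticks once. Optimization, however, needs *sums*. A rumor is fast because it is copied to many relays, whereas each term of a sum must be counted exactly once. Sending each term along one fixed path restores exactness and loses the speed.

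We show that, on a known network, the speed can be kept. Exact sums travel as fast as rumors, up to a factor 1 + η and an additive polylogarithmic term. From this we obtain an optimization protocol whose rate matches a lower bound for linear-span methods, including the leading constant, whenever rumors need much more than log³ n time to cross the network.

Section II reviews earlier work and Section III fixes the model. Section IV gives the algorithm and the theorems. Section V implements the algorithm by broadcasts, Section VI evaluates the bounds on examples, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

For synchronous networks, Scaman et al. [2] showed that the optimal number of rounds is of order Δ√κ log(1/ε), where Δ is the hop diameter. Their lower bound, like that of Arjevani and Shamir [3], splits Nesterov's chain function [4] between two parties. We use the same function. For asynchronous *pairwise* gossip, accelerated rates in terms of spectral quantities are known [5], [6]. Heterogeneous delays and bandwidths are studied in [7], [8].

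Broadcast gossip was introduced by Aysal et al. [9] and extended to optimization by Nedić [10]. The method of [1] has an O(log T/T) guarantee for strongly convex objectives with bounded subgradients on a bounded set. Auxiliary variables can remove the bias of broadcast averaging [11], and gradient tracking converges linearly under bounded asynchrony [12]. To our knowledge, no matching upper and lower bounds were known in the broadcast model.

Mosk-Aoyama and Shah [13] reduce *approximate* summation to rumor spreading, with overhead of order 1/ε² for relative error ε. Dufoulon et al. [14] compute exact sums by synchronous pairwise gossip in a time governed by weak conductance.

Several of our tools have earlier sources. The concentration lemma is an exponential form of a martingale argument of Aldous [15]. Exponential weights for limiting congestion are classical [16]. Pipelining by ranks is used for radio networks of known topology in [17], and running a schedule without clocks is the idea of a synchronizer [18]. The iteration combines Peaceman–Rachford splitting [19] with variance reduction [20].

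This paper makes three contributions. 1) It computes exact sums at rumor speed with one vector per broadcast. 2) It gives an iteration in which information crosses the network only once per step on average, and which nearly keeps the Peaceman–Rachford contraction factor. 3) It proves the corresponding lower bound.

## III. Problem Statement

The edge nodes form a connected undirected graph $\mathcal G=(V,E)$ with $n\ge2$ nodes. Node $v$ serves a fraction $w_v\ge0$ of the IoT devices, where $\sum_v w_v=1$, and $f_v$ is the mean of their losses. A node with $w_v=0$ only relays. The problem is

$$\min_{x\in\mathbb R^d}\ F(x):=\sum_{v\in V}w_vf_v(x), \tag{1}$$

and its solution is denoted by $x^*$.

Each node has an independent Poisson clock of rate 1. At a tick, the node may broadcast one packet, which holds one vector of $\mathbb R^d$ and an identifier. One unit of time thus corresponds to $n$ iterations of [1], [10] on average.

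**Passage times.** Release a rumor at $u$. Let every node of a set $A\ni u$ rebroadcast it at its first tick after learning it. The waiting times $\omega_x$ are independent exponential variables of mean 1, and the rumor reaches $v$ at time

$$t_A(u,v)=\min\sum_{i=0}^{k-1}\omega_{v_i}. \tag{2}$$

The minimum is over paths $u=v_0,\dots,v_k=v$ with $v_0,\dots,v_{k-1}\in A$. Put $\delta_A(u,v)=\mathbb E\,t_A(u,v)$, and omit the subscript when $A=V$. Reversing paths and exchanging $\omega_u$ with $\omega_v$ shows that $\delta$ is symmetric. Define

$$D_o=\max_{v}\delta(v,o),\qquad D=\max_o D_o .$$

We call $D$ the *rumor diameter*. It is at most the hop diameter. For disjoint node sets $X,Y$, put $\delta(X,Y)=\mathbb E\min_{u\in X,v\in Y}t(u,v)$.

**Methods.** As in [2], [3], a *span method* keeps at each node $v$ a linear subspace, initially $\{0\}$. The subspace may be enlarged by received vectors, and by $\nabla f_v(x)$ or $\operatorname{prox}_{\gamma f_v}(x)$ for any $x$ in it and any $\gamma>0$. The vectors that $v$ sends, and its current estimate, lie in this subspace. Let $T_\varepsilon$ be the time after which all estimates stay within $\varepsilon\|x^*\|$ of $x^*$.

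Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are absolute.

## IV. Algorithm

### A. Decentralized algorithm design

Suppose each $f_v$ is $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$ and fix a small $\eta>0$. The parameters are

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad \gamma=\frac1{\sqrt{\mu L}},\quad \rho=\eta+(1-\eta)q^2,\quad \tau=\Big\lceil\frac1\eta\Big\rceil,\quad s=\Big\lceil\frac{8\tau^2}{\eta\rho^{\tau}}\Big\rceil .$$

Each node with $w_v>0$ keeps a vector $z^v$ and updates it by

$$y_k^v=2\operatorname{prox}_{\gamma f_v}(z_k^v)-z_k^v,\qquad z_{k+1}^v=\eta z_k^v+(1-\eta)(2a_k-y_k^v). \tag{3}$$

Here $a_k$ is a common estimate of the average $\bar y_k=\sum_vw_vy_k^v$.

**Algorithm 1** Sampled splitting with exact corrections

Start from $z_0^v=\gamma\nabla f_v(0)$ and repeat the following *epoch*.

1. Compute $\bar y_0$ exactly and deliver it to all nodes. It becomes their estimate of $x^*$.
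2. For $k=0,\dots,\tau-1$, draw nodes $u_1,\dots,u_s$ independently from the distribution $w$. Deliver the $s$ vectors $y_k^{u_i}-y_0^{u_i}$ to all nodes, and apply (3) with
$$a_k=\bar y_0+\frac1s\sum_{i=1}^s\big(y_k^{u_i}-y_0^{u_i}\big).$$
3. Set $z_0\leftarrow z_\tau$.

**Remark 1.** Step 1 goes to a root and back, which may take time $2D$. Doing this at every iteration would lose a factor of two. The samples in step 2 go directly to all nodes in time about $D$. The damping term $\eta z_k^v$ absorbs their variance, so $s$ does not grow with $n$ or $\kappa$.

### B. Convergence results

**Assumption 1.** Each $f_v$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, with $\kappa\ge2$.

**Assumption 2.** Every broadcast reaches all neighbors at once and without loss. Local computation, including gradients and proximal points of $f_v$, takes no time.

**Assumption 3.** The nodes know $\mathcal G$, $w$, $\mu$, $L$ and a common random seed in advance.

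All results below are under these assumptions, with $\eta,\varepsilon\in(0,1/2)$. Theorem IV.1 does not use Assumption 1.

**Theorem IV.1.** *Let every node hold a vector, and let $o$ be any node. There is a protocol that delivers the exact sum of the vectors to $o$ in expected time at most*

$$(1+\eta)D_o+O(\eta^{-3}\log^3n).$$

*Every protocol that does so for all inputs needs expected time at least $D_o$.*

*Proof.* See Appendix B. □

**Theorem IV.2.** *There is a constant $C_\eta$, depending only on $\eta$, such that a span method achieves*

$$\mathbb E\,T_\varepsilon\le\big((1+\eta)D+C_\eta\log^3n\big)\,\frac{\log(C_\eta\kappa/\varepsilon)}{\log(1/q)}$$

*for all weights and functions. A second span method uses no proximal points and achieves $\mathbb E\,T_\varepsilon=O\big((D+\log^3n)\sqrt\kappa\log(\kappa/\varepsilon)\big)$, with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ gradients per node.*

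*Proof.* See Appendix C. □

**Theorem IV.3.** *Let $X,Y$ be disjoint node sets, each of total weight at least $\alpha>0$. Put $\kappa_\alpha=1+2\alpha(\kappa-1)$ and $q_\alpha=(\sqrt{\kappa_\alpha}-1)/(\sqrt{\kappa_\alpha}+1)$. There are a dimension $d$ and quadratic functions $f_v$ on which every span method has*

$$\mathbb E\,T_\varepsilon\ge\min\{\delta(X,Y),\delta(Y,X)\}\left(\frac{\log(1/(2\varepsilon))}{\log(1/q_\alpha)}-1\right).$$

*This holds even if a broadcast may carry any number of vectors and all future ticks are known.*

*Proof.* See Appendix D. □

Let $T^*(\varepsilon)$ be the infimum over span methods of the worst value of $\mathbb E\,T_\varepsilon$ over weights, dimensions and functions.

**Corollary IV.4.** *Along any sequence of networks and parameters with $D/\log^3n\to\infty$ and $\log(1/\varepsilon)/\log\kappa\to\infty$,*

$$T^*(\varepsilon)=(1+o(1))\,D\,\frac{\log(1/\varepsilon)}{\log(1/q)}.$$

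*If also $\kappa\to\infty$, this equals $(\tfrac12+o(1))\,D\sqrt\kappa\log(1/\varepsilon)$.*

*Proof.* Give weight $1/2$ to each of two nodes with $\delta(u,v)=D$. Theorem IV.3 with $\alpha=1/2$ gives the lower bound. Theorem IV.2 with arbitrarily small fixed $\eta$ gives the upper bound. □

**Remark 2.** The proof gives $C_\eta=e^{O(1/\eta)}$, and $C_\eta$ may be taken polynomial in $1/\eta$ when $\kappa\ge\eta^{-2}$. Theorem IV.1 needs an additive term of order at least $\log n$. On the complete graph $D_o=1$, but each of the other $n-1$ nodes must tick once.

## V. Implementation: Self-Timed Broadcast Protocol

In this section and in the appendices we take $\eta\le1/20$ and prove bounds with factors $1+O(\eta)$. The theorems follow by dividing $\eta$ by an absolute constant. Put

$$R=4\eta^{-2}\log n .$$

A *route* from $u$ is a list $u=x_0,x_1,\dots,x_k$ of distinct nodes such that

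$$\delta_{\{x_0,\dots,x_{i-1}\}}(u,x_i)\le(1+5\eta)R\qquad(1\le i\le k). \tag{4}$$

A route need not be a path. It is a set of relays, ordered so that every node is reached quickly using only the nodes before it. Every prefix of a route is again a route, so a route can be cut where it meets another one. For each $u$, fix a route $\sigma_u$ that cannot be extended.

A *transfer* along a route $x_0,\dots,x_k$ asks each of the *relays* $x_0,\dots,x_{k-1}$ to broadcast a given packet once. After that, every node of the route has the packet.

A *schedule* is a sequence of *slots*, each containing at most $n$ transfers. The origin of a transfer must be able to compute its vector from its own data and the deliveries of earlier slots. The identifier of a packet includes its slot number. Several transfers of one slot may carry the same packet, and a common relay then broadcasts it only once.

The *congestion* of a slot is the largest number of distinct packets that one node relays in it, or 1 if there are none. The *cost* of a schedule is the sum of its congestions. Our schedules depend only on $\mathcal G$, the parameters and the sampled nodes, so they can be prepared in advance.

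Slots serve only as priorities. No node measures time or waits for an acknowledgment.

**Algorithm 2** Edge node procedure

1. For each slot, divide $[0,1]$ into equal intervals, one for each packet that this node must relay in that slot.
2. Call a packet *pending* if this node must relay it, has heard it or can compute it, and has not yet broadcast it.
3. At a tick, draw $U$ uniformly from $[0,1]$. Among the pending packets whose interval contains $U$, broadcast the one of the earliest slot, if there is one.

Lemma A.3 shows that Algorithm 2 spends expected time at most $(1+8\eta)R$ per unit of cost. It therefore suffices to design schedules of cost about $D/R$. Lemma A.5 does this for the samples, and Appendix B does it for the exact sum. The IoT devices take part only in the local evaluation of gradients and proximal points.

## VI. Evaluation on Example Networks

The comparisons in this section are analytic.

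### A. Trees

On a tree, $D$ equals the hop diameter $\Delta$. If $\Delta\gg\log^3n$, the optimal time per factor $q$ is $(1+o(1))\Delta$. Random clocks thus cost one time unit per hop, whatever the degrees.

### B. Dense rings

Place $n$ nodes of equal weight on a circle, and join each to the $k$ nearest nodes on either side. Let $n$ be large and $2\le k\le\sqrt n/\log^2n$.

Consecutive blocks of $\lfloor k/2\rfloor$ nodes are completely joined. A rumor passes from one block to the next in expected time at most $1/\lfloor k/2\rfloor$. Hence $D=O(n/k^2)$.

Let $X,Y$ be opposite arcs of $\lceil n/4\rceil$ nodes. They are at least $\ell=\lfloor n/(5k)\rfloor$ hops apart. The expected number of $\ell$-step paths with passage time at most $t$ is at most $n(2kt)^\ell/\ell!$. For $t=\ell/(4ek)$ this is at most $n2^{-\ell}$. So $\delta(X,Y)$ and $\delta(Y,X)$ are $\Omega(n/k^2)$, and Theorem IV.3 applies with $\alpha=1/4$.

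The proof of Theorem IV.3 also applies to two other communication rules. A method that simulates synchronous rounds needs $\ell$ rounds to go from $X$ to $Y$, and each round takes one tick per node. In pairwise gossip, where a tick triggers an exchange with a uniform neighbor, the path count becomes $n(2t)^\ell/\ell!$. As $\varepsilon\to0$, the worst-case times are as follows.

| Communication rule | Time divided by $\sqrt\kappa\log(1/\varepsilon)$ |
|---|---|
| Synchronous rounds, any span method | $\Omega(n/k)$ |
| Uniform pairwise gossip, any span method | $\Omega(n/k)$ |
| Asynchronous broadcast, best span method | $\Theta(n/k^2)$ |

The protocol of Section V attains the last row. Its gain is of order $k$, which can be as large as $\sqrt n/\log^2n$.

## VII. Conclusion

On a known and reliable undirected network with $D\gg\log^3n$, the travel time of one rumor determines the best worst-case rate of span methods for smooth, strongly convex optimization by asynchronous broadcast. One vector per broadcast attains the same leading constant as unlimited messages. Three questions remain open: the exact rate when $D=O(\log^3n)$, the exact constant for a prescribed weight vector, and the effect of collisions or node failures.

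## Appendix A: Lemmas Needed for the Proofs

**Lemma A.1.** *If $\delta_A(u,v)<\infty$, then for every real $\theta<1$,*

$$\mathbb E\,e^{\theta t_A(u,v)}\le(1-\theta)^{-\delta_A(u,v)}.$$

*Proof.* Let $S_t\subseteq A$ be the set of nodes that have broadcast the rumor by time $t$, stopped when $v$ is informed. This is a finite Markov chain, in which each informed $x\in A\setminus S$ is added at rate 1.

Let $h(S)$ be the expected remaining time. It is the expectation of (2) with the weights on $S$ set to zero. Setting one more weight $\omega_x$ to zero lowers (2) by at most $\omega_x$. Hence the decrements $b_x=h(S)-h(S\cup\{x\})$ lie in $[0,1]$. Conditioning on the next jump gives $\sum_xb_x=1$ in every nonterminal state, where the sum is over the possible jumps.

Before stopping, the drift of $M_t=e^{\theta t}(1-\theta)^{-h(S_t)}$ is

$$M_t\Big(\theta+\sum_x\big((1-\theta)^{b_x}-1\big)\Big).$$

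This is nonpositive, because $(1-\theta)^b\le1-\theta b$ for $b\in[0,1]$. Optional stopping for a nonnegative supermartingale proves the claim. □

Take $\theta=\pm\eta$, and use $-\log(1-\eta)\le\eta+\eta^2$ and $\log(1+\eta)\ge\eta/(1+\eta)$. Since $e^{-\eta^2R}=n^{-4}$, Markov's inequality gives

$$\Pr\big[t_A\ge(1+\eta)\delta_A+\eta R\big]\le n^{-4},\qquad \Pr\Big[t_A\le\frac{\delta_A}{1+\eta}-\eta R\Big]\le n^{-4}. \tag{5}$$

Let $H$ be the graph on $V$ that joins $u$ and $v$ when $\delta(u,v)\le R$. It contains $\mathcal G$. From now on, $\operatorname{dist}$ denotes distance in $H$.

**Lemma A.2.**

*(a) $\operatorname{dist}(u,v)\le(1+6\eta)\delta(u,v)/R+2$ for all $u,v$.*

*(b) The route $\sigma_u$ contains all $H$-neighbors of $u$.*

*(c) Every node $x$ of $\sigma_u$ has $\operatorname{dist}(u,x)\le3$.*

*Proof.* (a) Consider the following conditions on the weights:

- $\omega_x\le\eta R$ for all $x$;
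- $\delta(x,y)\le(1+\eta)(t(x,y)+\eta R)$ for all $x,y$;
- $t(u,v)\le(1+\eta)\delta(u,v)+\eta R$.

By (5), they fail with total probability at most $(n+n^2+1)n^{-4}<1$. Fix weights that satisfy them. Cut an optimal path from $u$ to $v$ greedily into maximal pieces of passage time at most $(1-2\eta)R$.

The ends $x,y$ of a piece have $\delta(x,y)\le(1+\eta)(1-\eta)R\le R$, so they are adjacent in $H$. Every piece but the last has passage time more than $(1-3\eta)R$. The number of pieces is therefore at most

$$1+\frac{(1+\eta)\delta(u,v)+\eta R}{(1-3\eta)R}\le(1+6\eta)\frac{\delta(u,v)}R+2 .$$

(b) Let $A$ be the node set of $\sigma_u$. Suppose that $\delta(u,v)\le R$ and $v\notin A$. By (5), there are weights for which $t(u,v)\le(1+2\eta)R$ and

$$\delta_A(u,x)\le(1+\eta)(t_A(u,x)+\eta R)$$

for every $x$ reachable through $A$. Let $x$ be the first node outside $A$ on an optimal path from $u$ to $v$. Then $t_A(u,x)\le t(u,v)$, so

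$$\delta_A(u,x)\le(1+\eta)(1+3\eta)R\le(1+5\eta)R .$$

Thus $x$ extends $\sigma_u$, a contradiction.

(c) By (4), $\delta(u,x)\le(1+5\eta)R$. Part (a) gives $\operatorname{dist}(u,x)\le(1+6\eta)(1+5\eta)+2<4$. □

**Lemma A.3.** *Algorithm 2 completes any initial part of a schedule in expected time at most $(1+8\eta)R$ times the cost of that part.*

*Proof.* Let $S_j$ be the time at which all broadcasts of the first $j$ slots have been made. Let slot $j$ have congestion $c$. At time $S_{j-1}$, its origins hold their packets, and no packet of an earlier slot will be pending again.

Fix a transfer of slot $j$, with origin $u$ and relay set $A$. At each relay, choose a subinterval of length $1/c$ inside the packet's interval, and mark the ticks whose $U$ falls in it. The marked ticks after $S_{j-1}$ form independent Poisson processes of rate $1/c$. Start an imaginary rumor at $u$ at time $S_{j-1}$, relayed by $A$ at marked ticks only.

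Each relay broadcasts the real packet no later than the imaginary rumor. Indeed, by induction on the order of the imaginary broadcasts, the relay holds the packet at the marked tick in question. If it has not sent the packet already, Algorithm 2 selects it at that tick.

Relay $x$ broadcasts the imaginary rumor after a time distributed as $cZ$, where $Z=t_A(u,x)+\omega_x$. The two summands are independent. Lemma A.1, condition (4) and $1\le\eta R$ give

$$\log\mathbb E\,e^{\eta Z}\le(\eta+\eta^2)(1+6\eta)R .$$

The slot has at most $n^2$ pairs of a transfer and a relay. By Jensen's inequality, the maximum of the corresponding variables $Z$ has mean at most

$$(1+\eta)(1+6\eta)R+\frac{2\log n}\eta\le(1+8\eta)R .$$

Hence $\mathbb E(S_j-S_{j-1})\le(1+8\eta)Rc$. Summing over $j$ proves the lemma. □

**Lemma A.4.** *Consider at most $n$ lists, each consisting of distinct nodes of $V$. One can form disjoint pairs of lists, and choose for each pair a common node as its meeting point, so that:*

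*(a) the unpaired lists are pairwise disjoint;*

*(b) every node comes strictly before the meeting point in at most $3\log_2n$ paired lists.*

*Proof.* Give every node price 1. For a node $y$ in a list, its *approach* is the part of the list strictly before $y$. The price of a set is the sum of the prices of its nodes.

While two unpaired lists intersect, choose two of them and a common node so as to minimize the larger price of the two approaches. Call this minimum $\theta$. The two approaches are disjoint, since a node in both would be a better choice. Pair the two lists and double the prices on both approaches. When the process ends, (a) holds.

Consider a step at which the total price is $W$ and exactly $j$ pairs remain to be formed, including the present one. We claim that $\theta\le W/j$. Assume $\theta>0$. By minimality, each of these $j$ pairs contains a list whose current price is at least $\theta$. In each of these $j$ lists, take the shortest prefix of price at least $\theta$. A node common to two such prefixes would have two approaches of price less than $\theta$, contrary to minimality. The prefixes are therefore disjoint, and $j\theta\le W$.

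The step thus multiplies $W$ by at most $1+2/j$. If $P\le n/2$ pairs are formed, the final total price is at most

$$n\prod_{j=1}^P\Big(1+\frac2j\Big)=\frac{n(P+1)(P+2)}2\le n^3 .$$

So no price is doubled more than $3\log_2n$ times, which is (b). □

**Lemma A.5.** *Let $u_1,\dots,u_s$ be nodes, not necessarily distinct, each holding one vector. A schedule of cost at most $(1+6\eta)D/R+2+14s^2$ delivers all $s$ vectors to all nodes.*

*Proof.* Put $\ell_i(x)=\operatorname{dist}(u_i,x)$ and $r_i(x)=\#\{k:\ell_k(x)\le\ell_i(x)\}$. Let node $x$ transfer vector $i$ along $\sigma_x$ in slot

$$m_i(x)=\ell_i(x)+7s\,r_i(x)+7i .$$

All transfers of vector $i$ in one slot carry the same packet.

If $x'\ne u_i$, it has an $H$-neighbor $x$ with $\ell_i(x')=\ell_i(x)+1$. Each $\ell_k$ increases by at most 1 from $x$ to $x'$. Hence $r_i(x')\ge r_i(x)$ and $m_i(x')>m_i(x)$. By Lemma A.2(b), node $x'$ receives vector $i$ before it has to send it.

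It remains to show that the congestion is 1. If $\sigma_x$ and $\sigma_y$ intersect, then $\operatorname{dist}(x,y)\le6$. Let $i\ne j$ and $g=\ell_j(y)-\ell_i(x)$.

- If $g\ge7$, every $k$ counted by $r_i(x)$ has $\ell_k(y)\le\ell_i(x)+6<\ell_j(y)$. Since $r_j(y)$ also counts $j$, we get $r_j(y)\ge r_i(x)+1$. Hence $m_j(y)>m_i(x)$. The case $g\le-7$ is symmetric.
- If $|g|\le6$, then $0<|g+7(j-i)|<7s$. Hence $m_j(y)-m_i(x)$ is not divisible by $7s$.

In all cases $m_i(x)\ne m_j(y)$. Taking $x=y$ also shows that a slot has at most $n$ transfers. Lemma A.2(a) bounds the number of slots. □

**Lemma A.6** ([19, Theorem 1]). *If $f$ is $\mu$-strongly convex and $L$-smooth, and $\gamma=1/\sqrt{\mu L}$, then $2\operatorname{prox}_{\gamma f}-I$ is $q$-Lipschitz.*

## Appendix B: Proof of Theorem IV.1

*Proof.* The input of a node $v$ cannot affect $o$ before a rumor from $v$ would arrive. This gives the lower bound. We now construct the schedule for the upper bound.

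**Tokens.** The *level* of $x$ is $\operatorname{dist}(o,x)$. By Lemma A.2(a), the largest level $h$ is at most $(1+6\eta)D_o/R+2$. For $x\ne o$, the *descent* of $x$ is the prefix of $\sigma_x$ that ends at the first node of lower level than $x$. It exists by Lemma A.2(b). By Lemma A.2(c), all its nodes are within 3 levels of $x$.

A *token* is a partial sum stored at a node. A token of *rank* $r$ contains exactly $2^r$ inputs, so $r\le\log_2n$. Initially each input is a token of rank 0. A token located at $o$ is added to a running total and removed.

**The schedule.** Put $B=\lceil21\eta^{-1}\log_2n\rceil$. There are *ordinary slots*, numbered $t=0,1,\dots$, and a *merge slot* follows each group of $B$ ordinary slots. In ordinary slot $t$, rank $r$ handles the level

$$\ell=h-t+2Br,$$

provided that $1\le\ell\le h$. To handle it, apply Lemma A.4 to the descents of the rank-$r$ tokens on level $\ell$, with one list per token.

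- An unpaired token is transferred at once to the end of its descent.
- A paired token waits for the next merge slot and is then transferred to its meeting point. There the two tokens of the pair are added to form one token of rank $r+1$.

Each transfer follows a prefix of a route, so it is valid. Only the designated recipient takes over a token. Hence every input always belongs to exactly one token or to the total at $o$.

**No token is left behind.** An unpaired token moves to a lower level, which its rank handles later. A pair formed in ordinary slot $t$ on level $\ell$ is merged before ordinary slot $t+B$, on a level at most $\ell+3$. Rank $r+1$ handles that level no earlier than slot $t+2B-3\ge t+B$.

Thus every token placed at a node other than $o$ is handled later. After $h+2B\log_2n$ ordinary slots, rounded up to a multiple of $B$, all ranks have handled all levels. The total at $o$ is then the exact sum.

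**Cost.** In an ordinary slot, the moving tokens of one rank have disjoint descents. Different ranks work at least $2B>6$ levels apart, so their descents are also disjoint. The congestion is 1.

Within a group of $B$ ordinary slots, each level is handled at most once. A node lies on descents from at most 7 levels. By Lemma A.4(b), a merge slot therefore has congestion at most $21\log_2n\le\eta B$. The total cost is at most

$$(1+\eta)(h+3B\log_2n)\le(1+O(\eta))\frac{D_o}R+O(\eta^{-1}\log^2n).$$

By Lemma A.3, the expected time is at most $(1+O(\eta))D_o+O(\eta^{-3}\log^3n)$. □

## Appendix C: Proof of Theorem IV.2

*Proof.* **The exact map.** For families $z=(z^v)$, use the norm $\|z\|_w^2=\sum_vw_v\|z^v\|^2$. Define $(\mathcal Tz)^v=2\bar y-y^v$, where $y^v=2\operatorname{prox}_{\gamma f_v}(z^v)-z^v$. The map $y\mapsto(2\bar y-y^v)_v$ is an orthogonal reflection. By Lemma A.6, $\mathcal T$ is $q$-Lipschitz.

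Put $z_*^v=x^*+\gamma\nabla f_v(x^*)$. The corresponding vectors are $y_*^v=x^*-\gamma\nabla f_v(x^*)$, and their average is $x^*$. Hence $\mathcal Tz_*=z_*$, and for every $z$,

$$\|\bar y-x^*\|\le\|z-z_*\|_w. \tag{6}$$

The starting point satisfies $\|z_0-z_*\|_w\le(1+\gamma L)\|x^*\|\le2\sqrt\kappa\,\|x^*\|$.

**One epoch.** Update (3) can be written as

$$z_{k+1}=\eta z_k+(1-\eta)\mathcal Tz_k+\xi_k,$$

where every component of $\xi_k$ equals $2(1-\eta)(a_k-\bar y_k)$. Given the earlier samples, $\xi_k$ has mean zero. Define

$$e_k=\mathbb E\|z_k-z_*\|_w^2,\qquad g_k=\mathbb E\|\mathcal Tz_k-z_k\|_w^2,$$

$$\nu_k=\mathbb E\|\xi_k\|_w^2,\qquad p_k=\mathbb E\|z_{k+1}-z_k\|_w^2=(1-\eta)^2g_k+\nu_k .$$

The identity $\|\eta a+(1-\eta)b\|^2=\eta\|a\|^2+(1-\eta)\|b\|^2-\eta(1-\eta)\|a-b\|^2$ gives

$$e_{k+1}\le\rho e_k-\eta(1-\eta)g_k+\nu_k\le\rho e_k-\eta p_k+2\nu_k. \tag{7}$$

Independence of the samples, Lemma A.6 and the Cauchy–Schwarz inequality give

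$$\nu_k\le\frac4s\,\mathbb E\|y_k-y_0\|_w^2\le\frac4s\,\mathbb E\|z_k-z_0\|_w^2\le\frac{4\tau}s\sum_{j<k}p_j. \tag{8}$$

Unrolling (7) and inserting (8), we obtain

$$e_\tau\le\rho^\tau e_0-\Big(\eta\rho^\tau-\frac{8\tau^2}s\Big)\sum_{k<\tau}p_k\le\rho^\tau e_0,$$

by the choice of $s$. By (6), the estimate $x^{(j)}$ delivered in epoch $j=0,1,\dots$ satisfies

$$\mathbb E\|x^{(j)}-x^*\|^2\le4\kappa\rho^{\tau j}\|x^*\|^2. \tag{9}$$

**The number of epochs.** Let $J$ be the first index from which all $x^{(j)}$ are within $\varepsilon\|x^*\|$ of $x^*$. By (9), Markov's inequality and a union bound,

$$\Pr[J>j]\le\min\{1,M\rho^{\tau j}\},\qquad M=\frac{4\kappa}{\varepsilon^2(1-\rho)}\le\frac{8\kappa^{3/2}}{\varepsilon^2}.$$

Since $\kappa\ge2$, we have $\rho\ge q^2\ge1/34$. Comparing the sum over $j$ with an integral gives

$$\mathbb E(J+1)\le2+\frac{1+\log M}{\tau\log(1/\rho)}\le\frac{2\log(C_\eta\kappa/\varepsilon)}{\tau\log(1/\rho)}. \tag{10}$$

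Moreover, $a-1\le10\log a$ for $1\le a\le34$. Taking $a=q^{-2}$ gives

$$\log\frac1\rho=2\log\frac1q-\log\big(1+\eta(q^{-2}-1)\big)\ge2(1-10\eta)\log\frac1q. \tag{11}$$

**Time.** An epoch consists of the schedule of Appendix B, one use of Lemma A.5 with a single source, and $\tau$ uses with $s$ sources. For every value of the seed, its cost multiplied by $(1+8\eta)R$ is at most

$$(\tau+2)(1+O(\eta))D+O\big(\eta^{-3}\log^3n+\tau s^2\eta^{-2}\log n\big)\le\tau\big((1+O(\eta))D+C_\eta\log^3n\big). \tag{12}$$

The iterates, and hence $J$, depend on the seed and not on the clocks. Condition on the seed and apply Lemma A.3 to the first $J+1$ epochs. Together with (10), (11) and (12), this proves the first claim.

For the second claim, let a node $o$ run Nesterov's method on $F$ from 0. Its iterates satisfy [4]

$$\|x_k-x^*\|^2\le(\kappa+1)(1-\kappa^{-1/2})^k\|x^*\|^2 .$$

In each iteration, $o$ delivers the current iterate and the query point by Lemma A.5. It then collects $\sum_vw_v\nabla f_v$ at the query point by Appendix B. With $\eta=1/20$, this takes expected time $O(D+\log^3n)$ and one gradient per node. □

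## Appendix D: Proof of Theorem IV.3

*Proof.* Put $K=\lfloor\log(1/(2\varepsilon))/\log(1/q_\alpha)\rfloor$. We may assume $K\ge1$, and we take $d=2K$.

**The functions.** With the convention $x_0=1$, define

$$\phi_k(x)=(x_k-x_{k-1})^2\quad(1\le k\le d),\qquad \phi_{d+1}(x)=(1-q_\alpha)x_d^2 .$$

Write $w(X)=\sum_{v\in X}w_v$. For $v\in X$, put

$$f_v(x)=\frac\mu2\|x\|^2+\frac{\alpha}{w(X)}\cdot\frac{L-\mu}4\sum_{k\text{ odd}}\phi_k(x).$$

For $v\in Y$, use the even $k$ and $w(Y)$. For all other nodes, put $f_v(x)=\frac\mu2\|x\|^2$. Terms $\phi_k$ of equal parity involve disjoint coordinates, and each has Hessian of norm at most 4. So Assumption 1 holds.

The equations $\nabla F(x)=0$ read

$$\mu x_k+\frac{\alpha(L-\mu)}2(2x_k-x_{k-1}-x_{k+1})=0\qquad(1\le k\le d),$$

with $x_{d+1}=q_\alpha x_d$. Since $q_\alpha+q_\alpha^{-1}-2=2/(\alpha(\kappa-1))$, their solution is $x_k^*=q_\alpha^k$.

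Let $E_k$ be the span of the first $k$ coordinate vectors. The last $K$ coordinates of $x^*$ are $q_\alpha^K$ times the first $K$. Hence every $x\in E_K$ has

$$\|x-x^*\|\ge q_\alpha^K\|x^*\|/\sqrt2>\varepsilon\|x^*\|. \tag{13}$$

**Propagation.** The gradient and proximal maps of nodes in $X$ preserve $E_k$ for odd $k$. Those of nodes in $Y$ preserve $E_k$ for even $k$, and those of the other nodes preserve every $E_k$.

Put $S_0=0$. At time $S_{k-1}$, release a $k$-th rumor at all nodes of $X$ if $k$ is odd, and at all nodes of $Y$ if $k$ is even. Let $S_k$ be the time at which it first reaches the other set.

We show by induction on $k\le K$ that, before time $S_k$, all subspaces lie in $E_k$. All vectors held or sent before the local computations at time $S_{k-1}$ lie in $E_{k-1}$. During $[S_{k-1},S_k)$, the nodes not yet reached by the $k$-th rumor are outside its source set and hear only from one another. Their subspaces therefore stay in $E_{k-1}$. The nodes already reached are outside its target set, so their operations preserve $E_k$. This completes the induction.

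By (13), $T_\varepsilon\ge S_K$ for every realization of the clocks, whatever the method knows or sends. The strong Markov property gives

$$\mathbb E\,S_K\ge K\min\{\delta(X,Y),\delta(Y,X)\},$$

which proves the theorem. □
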